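\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Interference Focusing at Fixed Bandwidth:\\
High-Power Pre-Logs of Optical Fiber Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $K$-user waveform model of wavelength-division multiplexing (WDM) is
studied. It has self-phase modulation, cross-phase modulation and group
velocity mismatch, no second-order dispersion, and noise at the receivers
only. Each user has $M$ modes, and the fields interact through their total
intensities. The out-of-band power of every field must stay below a fixed
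level along the whole fiber. It is shown that the high-power pre-log region
per unit bandwidth is the cube $[0,c_M]^K$, where $c_M=M-1$ for $M\ge2$ and
$c_1=1-1/\sqrt2$. Thus the non-linearity costs exactly one mode when
$M\ge2$, however many users there are. The upper bound $c_M$ is also proved
for the non-linear Schr\"odinger and Manakov equations with any second-order
dispersion, with receiver noise and with the out-of-band power weighted by
the squared frequency.
\end{abstract}

\section{Introduction}
Does Kerr non-linearity limit the spectral efficiency of a WDM network?
Lower bounds that treat interference as noise peak at a finite power
\cite{MS,JLT}. Ghozlan and Kramer \cite{GK10,GK11,GK17} showed that, in
simplified models, interference focusing removes the peak and gives a
pre-log of 1 per symbol. With group velocity mismatch, however, their
receivers need filters at frequency offsets that grow in proportion to the
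power. The rate per unit bandwidth was therefore left open.

On the converse side, Kramer, Yousefi and Kschischang \cite{KYK} proved the
bound $\log(1+\mathrm{SNR})$ for split-step models. Kramer \cite{Kr}
obtained smaller bounds for dispersion-free fiber in which distributed noise
broadens the spectrum. Outer bounds for a perturbative WDM model appear in
\cite{Ram}.

In this paper, we fix the bandwidth and find the exact high-power pre-log
region of the propagation model of \cite{GK11}, extended to any number of
users and modes. The key step is to show that focusing is \emph{necessary}:
a field that stays in its band can carry almost no information in its
intensity. This step also works with second-order dispersion and four-wave
mixing, where it gives an upper bound below the pre-log of the linear
channel.

\section{Fiber Channel Models}
Consider $K\ge1$ fields $A_k(z,t)\in\mathbb{C}^M$ in a lossless fiber of
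length $L$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for
the $L^2$ norm in time. Our first model is
\begin{equation}
 i\frac{\partial A_k}{\partial z}+i\beta_{1k}\frac{\partial A_k}{\partial t}
 +\sum_{\ell=1}^K\gamma_{k\ell}|A_\ell|^2A_k=0
 \label{eq:coupled}
\end{equation}
with real coefficients. Here $\gamma_{kk}$ describes self-phase modulation
(SPM), the other $\gamma_{k\ell}$ describe cross-phase modulation (XPM), and
$d_{k\ell}=\beta_{1k}-\beta_{1\ell}$ is the group velocity mismatch (GVM).
The model of \cite{GK11} has $K=2$ and $M=1$. For $M\ge2$ the components are
polarizations or spatial modes. The coupling then has the intensity-only
form of the coupled Manakov equations \cite{MAS}, so cross-polarization
modulation is not modeled.

Let $x_k$ be the signal launched by user $k$. In the time frame that moves
with field $k$, the solution is
\begin{align}
 A_k(z,t)&=x_k(t)e^{i\phi_k(z,t)},\label{eq:sol}\\
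 \phi_k(z,t)&=\sum_{\ell}\gamma_{k\ell}
 \int_0^z|x_\ell(t+d_{k\ell}z')|^2dz'.\nonumber
\end{align}

Our second model is the non-linear Schr\"odinger (NLS) equation, called the
Manakov equation when $M\ge2$:
\begin{equation}
 i\frac{\partial A}{\partial z}
 -\frac{\beta_2}{2}\frac{\partial^2A}{\partial t^2}+\gamma|A|^2A=0.
 \label{eq:nls}
\end{equation}
The single field $A$ may represent a whole WDM comb, so four-wave mixing is
included. We take the inputs of \eqref{eq:nls} in the Sobolev space $H^1$,
where the equation is globally well posed \cite{Tao}. Both models preserve
the energy of each field.

\section{Continuous-Time Model}
The messages are independent and uniform, and the codewords $x_k$ are
supported on $[0,T]$. Receiver $k$ observes
\begin{equation}
 r_k(t)=A_k(L,t)+Z_k(t),\qquad 0\le t\le T,
\end{equation}
where $Z_k$ is circularly-symmetric white Gaussian noise with spectral
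density $N>0$ per mode. Let $\Pi$ be the ideal filter with passband
$[-W/2,W/2]$, and fix any $\epsilon>0$. For all $k$ we impose
\begin{align}
 \E\|x_k\|^2&\le PT,\label{eq:power}\\
 \E\|(1-\Pi)A_k(z,\cdot)\|^2&\le\epsilon T,\quad 0\le z\le L.
 \label{eq:band}
\end{align}
Thus bandwidth is measured at a fixed level, in the spirit of \cite{Sl}, and
at the worst point of the fiber, as proposed in \cite{KYK}. The level
$\epsilon$ does not grow with $P$, because the leakage would otherwise
exceed the noise in neighboring bands. Rates are achievable if the error
probabilities vanish as $T\to\infty$. Logarithms are natural.

\begin{definition}
The \emph{high-power pre-log tuple} $(\overline r_1,\ldots,\overline r_K)$
is achievable if there are achievable rates $R_k(P)$, in nats per second,
with
\[
 \overline r_k=\lim_{P\to\infty}\frac{R_k(P)}{W\log(P/N)}.
\]
All parameters other than $P$ are held fixed.
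\end{definition}

A linear fiber has pre-log $M$. Define
\begin{equation}
 c_M=\begin{cases}1-1/\sqrt2,&M=1,\\ M-1,&M\ge2.\end{cases}
\end{equation}

\begin{theorem}\label{thm:wdm}
Consider \eqref{eq:coupled} with $\gamma_{kk}\ne0$ for all $k$ and
$d_{k\ell}\ne0$ for all $k\ne\ell$. Under \eqref{eq:power} and
\eqref{eq:band}, the set of achievable high-power pre-log tuples is
$[0,c_M]^K$.
\end{theorem}

\begin{theorem}\label{thm:nls}
Consider \eqref{eq:nls} with $\gamma\ne0$ and any real $\beta_2$. Impose
\eqref{eq:power} and, in place of \eqref{eq:band},
\begin{equation}
 \E\|(1-\Pi)\partial_tA(z,\cdot)\|^2\le\epsilon T,\quad 0\le z\le L.
 \label{eq:band1}
\end{equation}
Then every achievable rate is at most $(c_M+o(1))W\log P$ as $P\to\infty$.
\end{theorem}

We do not claim that Theorem~\ref{thm:nls} is tight.
Sections~\ref{sec:dt} and~\ref{sec:focus} prove achievability in
Theorem~\ref{thm:wdm}. Sections~\ref{sec:nec} and~\ref{sec:outer} prove both
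converses.

From now on $W=1$, $P$ is large, and $\Lambda=\lceil\log P\rceil$. Constants
$c,C>0$, and those in $O(\cdot)$, depend only on the fixed parameters. We
write $a\lesssim b$ for $a\le\Lambda^Cb$.

\section{Discrete-Time Model}\label{sec:dt}
Let $n=\lceil P^2\rceil$, and divide time into frames of length
$T_f=n/(1-2/\Lambda)$. In each frame, a transmitter chooses a polynomial $f$
of degree at most $n$, with coefficients in $\mathbb{C}^M$, such that
\begin{equation}
 \big||f(w)|-1\big|\le\tfrac12\sqrt{\epsilon/P},\qquad |w|=1.
 \label{eq:ripple}
\end{equation}
It sends $\sqrt P\,\tilde x/|\tilde x|$, where
\[
 \tilde x(t)=\sqrt P f(e^{i2\pi t/T_f})e^{-i\pi nt/T_f}.
\]
All intensities equal $P$ on $[0,T]$. Hence $\phi_k(z,\cdot)$ is a known
constant, except within $O(1)$ seconds of the two ends. The use of constant
intensity to remove SPM and XPM goes back to Ho and Kahn \cite{HK}. We must
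combine it with \eqref{eq:band}.

The frequencies of $\tilde x$ have modulus at most $1/2-1/\Lambda$. Let
$1_j$ be the indicator of frame $j$. Fix a Schwartz function $b$ with unit
integral and spectrum in $[-1,1]$, and let
$\chi_j=1_j*\Lambda^{-1}b(\cdot/\Lambda)$. Then $\sum_j\chi_j\tilde x_j$ is
band-limited. The function $\sum_j|1_j-\chi_j|$ is bounded, and its integral
is $O(\Lambda)$ per frame. Therefore
\[
 \|(1-\Pi)A_k(z,\cdot)\|\le\tfrac12\sqrt{\epsilon T}
 +O\big(\sqrt{P\Lambda T/T_f}\big),
\]
and every choice of codewords satisfies \eqref{eq:band}.

The receiver discards the first and last frames, removes the constant phase,
and projects each frame on the $n+1$ tones of $\tilde x$. This gives a
memoryless channel $f\mapsto Y$ without interference. The vector
$Y/\sqrt{PT_f}$ estimates the coefficients of $f$ with total mean square
error $O(1/P)$. If a list $F$ of $m\ge n+1$ scalar coefficients has a
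density, the Gaussian bound on $h(F|Y)$ gives
\begin{equation}
 I(f;Y)\ge h(F)+m\log(Pn)-O(m).\label{eq:mi}
\end{equation}
All users achieve the rate $I(f;Y)/T_f$ simultaneously.

\section{Interference Focusing}\label{sec:focus}
We need two facts. First, the scalar polynomials with $m$ consecutive
coefficients that are bounded by 1 on $|w|=1$ form a set of volume at least
\begin{equation}
 (c/m)^m.\label{eq:vol}
\end{equation}
Indeed, by Bernstein's inequality it suffices to bound their real and
imaginary parts by $1/4$ at $8m$ equally spaced points. For independent
Gaussian coefficients of variance $1/m$, this event has probability at least
$c^m$ by \v{S}id\'ak's inequality \cite{Si}: a centered Gaussian measure of
an intersection of symmetric slabs is at least the product of their
measures. The Gaussian density is at most $(m/\pi)^m$.

Second, let each $l_j(w)$ have one of the forms $w-b_j$ or $1-b_jw$. Write
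$[l,l']$ for the determinant of the coefficient vectors of $l$ and $l'$. By
Vandermonde's formula, the map from $(b_0,\ldots,b_n)$ to the coefficients
of $b_0\prod_{j=1}^nl_j$ has complex Jacobian
\begin{equation}
 \pm b_0^{\,n}\prod_{i<j}[l_i,l_j].\label{eq:jac}
\end{equation}

\subsection{Two or More Modes}
Choose $f_1,\ldots,f_{M-1}$ independently and uniformly among the
polynomials of degree at most $n$ that are bounded by $(M-1)^{-1/2}$ on the
unit circle. By the Fej\'er--Riesz theorem, there is a polynomial $f_M$ of
degree at most $n$ with
\[
 |f_M|^2=1-|f_1|^2-\cdots-|f_{M-1}|^2
\]
on the circle. This is the power-complementary construction of filter bank
theory \cite{Vai}. The last mode focuses the total intensity on one value
and needs no extra bandwidth. From \eqref{eq:mi} and \eqref{eq:vol} we
obtain
\begin{equation}
 R_k\ge(M-1)\log P-O(1).
\end{equation}

\subsection{One Mode}
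With no spare mode, we start from a nearly constant polynomial and reflect
some of its zeros in the unit circle. Reflection preserves the modulus, a
fact used for direct detection in \cite{MSh,TK}. For points of the open unit
disk, define
\begin{equation}
 g(\xi,w)=\log\left|\frac{1-\xi\bar w}{\xi-w}\right|,\quad
 \En(\zeta)=\sum_{i\ne j}g(\zeta_i,\zeta_j).\label{eq:green}
\end{equation}

Let $\sigma=\frac16\sqrt{\epsilon/P}$, $\lambda=\log(1/\sigma)$,
$m=\lceil n/\sqrt2\rceil$, and $r=\sigma^{1/m}$. Take independent
polynomials $u$ and $v_0$ that vanish at 0 and have degrees at most $m$ and
$n-m$. Let them be uniform subject to $|u|\le1/2$ and $|v_0|\le1/8$ on the
circle. Put $v=v_0+w^{n-m}/4$ and
\[
 s(w)=1+\sigma\big(u(w)+w^mv(rw)\big)=\prod_{j=1}^n(1-\zeta_jw).
\]
Then $|s-1|\le\sigma$ for $|w|\le1$. Also $|s-1|\le1$ for $|w|=1/r$, so all
$|\zeta_j|\le r$. By \eqref{eq:vol},
\begin{equation}
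 h(s)\ge-n\log n-2n\lambda-\frac{(n-m)^2}{m}\lambda-O(n).\label{eq:hs}
\end{equation}

Replace each factor $1-\zeta_jw$ by $w-\bar\zeta_j$ with probability $1/2$,
independently. Multiply the product by an independent $b_0$ that is uniform
on the annulus $\big||b_0|-1\big|\le\sigma$. The result $f$ satisfies
\eqref{eq:ripple}, and it determines $b_0$, $s$ and the reflected factors.
By \eqref{eq:jac}, the real Jacobian of $(b_0,s)\mapsto f$ is
$|b_0|^{2n}\exp(2\sum g(\zeta_i,\zeta_j))$, where $i$ runs over the
reflected factors and $j$ over the others. Hence
\begin{equation}
 h(f)\ge h(s)+\tfrac12\E\,\En(\zeta)-O(n).\label{eq:hf}
\end{equation}

To bound $\En$, write
\[
 \En(\zeta)=\sum_j\log\frac{|s(\bar\zeta_j)|}{1-|\zeta_j|^2}
 -\log\prod_{i\ne j}|\zeta_i-\zeta_j|.
\]
The last product is at most $n^nr^{n(n-1)}$ by Hadamard's inequality. The
leading coefficient of $s$ gives $\prod_j|\zeta_j|\ge r^n/8$, so
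$\sum_j(1-|\zeta_j|^2)\le C\lambda$. By concavity,
$\sum_j\log(1-|\zeta_j|^2)\le n\log(C\lambda/n)$. Therefore
\[
 \En(\zeta)\ge n^2\lambda/m-O(n\log\lambda).
\]
Finally, $(n^2/2-(n-m)^2)/m=(2-\sqrt2)n+O(1)$ and $2\lambda=\log P+O(1)$.
Equations \eqref{eq:mi}, \eqref{eq:hs} and \eqref{eq:hf} give
\begin{equation}
 R_k\ge(1-1/\sqrt2)\log P-O(\log\log P).
\end{equation}

\textit{Example:} For $M=2$, the data polynomial $f_1=(1+w)/2$ is completed
by $f_2=(1-w)/2$. For $M=1$, reflecting one zero of $s=1-\sigma w^2$ gives
$f=-\sqrt\sigma+(1-\sigma)w+\sqrt\sigma w^2$. The ripple of $|f|$ is still
$\sigma$, but the sidebands have the much larger size $\sqrt\sigma$.

\section{Necessity of Focusing}\label{sec:nec}
Fix any code with large $T$, fix one user $k$, and drop that user's index.
For \eqref{eq:nls}, set $K=1$. Write $y_z=\Pi A(z,\cdot)$ and $y=y_L$.

Cover $[0,T]$ by consecutive \emph{windows} $J=[t_0-\tau,t_0+\tau]$, where
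$\tau=\Lambda^6$. Probabilities refer to the messages and to a uniformly
chosen window. ``With high probability'' means with probability
$1-O(1/\Lambda)$.

The function $y_z$ is entire. Define
\[
 B_z=2+\sup_{w\in\mathbb{C}}
 \frac{|y_z(t_0+w)|e^{-\pi|\im w|}}{(1+|w|)^2}.
\]
By Plancherel's theorem, $\|y_z(\cdot+is)\|\le e^{\pi|s|}\|x\|$. Bounding
$|y_z|^2$ by its means on unit disks and summing over the windows gives
\begin{equation}
 \E B_z^2\le C\tau P.\label{eq:B}
\end{equation}
On a subinterval of $J$ with half-length $\tau'$, the Chebyshev coefficients
$a_\nu$ of $y_z$ satisfy
\begin{equation}
 |a_\nu|\lesssim B_ze^{4\tau'-\nu},\label{eq:cheb}
\end{equation}
by Cauchy's estimate on the Bernstein ellipse with parameter $e$. Let $p_z$
be the Chebyshev series on $J$, truncated at degree $5\tau$. Then
\eqref{eq:band} gives
\begin{equation}
 \E\int_J|A(z,t)-p_z(t)|^2dt=O(\tau).\label{eq:approx}
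\end{equation}
Under \eqref{eq:band1}, the same bound holds for the squared $H^1(J)$ norm.

We will use Markov's inequality for polynomials,
$\sup_J|p'|\le\tau^{-1}(\deg p)^2\sup_J|p|$. Put
$\omega(t)=1-(t-t_0)^2/\tau^2$. For degree $O(\tau)$, the inequality implies
that the sup norm, the $H^1$ norm, and the $L^2$ norms with weights $\omega$
and $\omega^3$ are equivalent on $J$ up to powers of $\Lambda$.

\begin{definition}
Let $\rho=1+\sup_J|y|$. The window is \emph{focused} if $B_L\lesssim\sqrt P$
and there is a real polynomial $q$ of degree less than $K$ with
\begin{equation}
 \sup_J\big||y|^2-q\big|\lesssim\rho.\label{eq:focused}
\end{equation}
The two implied exponents are fixed and sufficiently large.
\end{definition}

The first condition holds with high probability by \eqref{eq:B}.

\subsection{Group Velocity Mismatch}
\begin{lemma}\label{lem:gvm}
In the setting of Theorem~\ref{thm:wdm}, the window is focused with high
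probability.
\end{lemma}
\begin{IEEEproof}
We must rule out that XPM cancels the broadening caused by SPM. We isolate
SPM by taking one difference along the path of each interferer, as in Weyl
differencing.

Let $h=\tau^{-5}$, $Q=\tau^2$ and $\delta=2^{-K-3}$. Call $(z,t)$
\emph{regular} if
\[
 |A(z,t+h)-A(z,t)|\le\delta|x(t)|+3Q.
\]
Suppose $t$ is at distance at least $10\tau h/\delta$ from all zeros of the
non-zero components of $p_z$. Factoring these components gives
$|p_z(t+h)-p_z(t)|\le\delta|p_z(t)|$. If also $|A(z,\cdot)-p_z|\le Q$ at $t$
and $t+h$, then $(z,t)$ is regular. By \eqref{eq:approx}, for each $z$ the
irregular $t\in J$ have expected measure $O(\tau^{-3})$.

Put $\psi(z,t)=\phi(z,t+h)-\phi(z,t)$. If $(z,t)$ and $(0,t)$ are regular
and $|x(t)|\ge3Q/\delta$, then \eqref{eq:sol} gives
\begin{equation}
 |e^{i\psi(z,t)}-1|\le4\delta.\label{eq:psi}
\end{equation}

Let $u=|x|^2$, and let $V_\ell$ be an antiderivative of
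$\gamma_{k\ell}|x_\ell|^2/d_{k\ell}$. Then
\[
 \phi(z,t)=\gamma_{kk}zu(t)
 +\sum_{\ell\ne k}\big(V_\ell(t+d_{k\ell}z)-V_\ell(t)\big).
\]
A difference with step $(s,0)$ in $(z,t)$ removes the terms $V_\ell(t)$ and
turns $zu(t)$ into $su(t)$. A difference with step $(-h/d_{k\ell},h)$ removes
any function of $t+d_{k\ell}z$. Apply these $K$ differences to $\psi$ at
$(L/4,t)$, with $s\in[0,L/2]$. Writing $\Delta_hu(t)=u(t+h)-u(t)$, we obtain
\begin{equation}
 \gamma_{kk}\,s\,\Delta_h^Ku(t)=\sum\pm\,\psi(z',t').\label{eq:cube}
\end{equation}
The sum has $2^K$ terms, with $z'\in[0,L]$ and $t'=t+jh$, $0\le j<K$.

Call $t\in J$ \emph{good} if $t+Kh\in J$ and the following hold:
\begin{itemize}
\item $(0,t+jh)$ is regular for $0\le j<K$;
\item all points in \eqref{eq:cube} are regular for at least $9/10$ of the
 values of $s$;
\item $|A(L,\cdot)-p_L|\le Q$ at $t+jh$ for $0\le j\le K$.
\end{itemize}
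The other $t\in J$ have expected measure $O(\tau^{-3})$. With high
probability their measure is less than $\tau^{-2}$.

Let $t$ be good. If some $|x(t+jh)|$, $0\le j\le K$, is below $3Q/\delta$,
then all of them are $O(Q)$ by regularity. In that case
$|\Delta_h^Ku(t)|\lesssim1$. Otherwise, \eqref{eq:psi} and \eqref{eq:cube}
give
\[
 \big|\exp\big(i\gamma_{kk}s\Delta_h^Ku(t)\big)-1\big|\le1/2
\]
for $9/10$ of the $s\in[0,L/2]$. The exponential then cannot complete a full
turn, so again $|\Delta_h^Ku(t)|\lesssim1$.

Since $u=|A(L,\cdot)|^2$, the polynomial $\Delta_h^K|p_L|^2$ has modulus
$\lesssim\rho$ at all good points. Every point of $J$ is within $\tau^{-2}$
of a good point, so Markov's inequality extends this bound to $J$. On
polynomials of degree at most $10\tau$ we have
$\Delta_h=h\partial_t(1+h\partial_t/2+\cdots)$. The bracket has an inverse of
norm at most 2, again by Markov's inequality. Hence
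$|\partial_t^K|p_L|^2|\lesssim\rho$ on $J$. Take $q$ to be the Taylor
polynomial of $|p_L|^2$ of degree $K-1$ at $t_0$, and use \eqref{eq:cheb} to
replace $p_L$ by $y$.
\end{IEEEproof}

\subsection{Second-Order Dispersion}
\begin{lemma}\label{lem:gvd}
In the setting of Theorem~\ref{thm:nls}, the window is focused with high
probability.
\end{lemma}
\begin{IEEEproof}
Put $u=|A|^2$ and $j=\im(A^\dagger\partial_tA)$. Solutions in $H^1$ satisfy
the local conservation laws
\begin{align}
 \partial_zu&=\beta_2\,\partial_tj,\label{eq:mass}\\
 \partial_zj&=\partial_t\Big(\frac\gamma2u^2+\beta_2|\partial_tA|^2
 -\frac{\beta_2}4\partial_t^2u\Big)\label{eq:mom}
\end{align}
in the sense of distributions. We apply them over a final piece of fiber
whose length is about $1/\rho$.

In this proof, let $p_z$ be the orthogonal projection of $A(z,\cdot)$ in
$L^2(J,\omega\,dt)$ on the polynomials of degree at most $5\tau$. Define
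\[
 e(z)=1+\|A(z,\cdot)-p_z\|_{H^1(J)},\quad m(z)=\int_J\omega u\,dt.
\]
The $H^1$ form of \eqref{eq:approx} and the equivalence of norms give
$\E e(z)^2\lesssim1$ and $\|A\|_{H^1(J)}^2\lesssim m+e^2$. By a union bound,
with high probability we have $e(L)\lesssim1$,
$\|A(L,\cdot)-y\|_{H^1(J)}\lesssim1$, $B_L\lesssim\sqrt P$, and
\begin{equation}
 e(L-\Delta)^2+\frac1\Delta\int_{L-\Delta}^Le(z)^2dz\lesssim1
 \label{eq:dyadic}
\end{equation}
for all $\Delta=2^{-\nu}L$, $\nu=0,\ldots,3\Lambda$.

Testing \eqref{eq:mass} against $\omega$ gives
$|m'|\le\Lambda^{C_1}(m+e^2)$ for some $C_1$. Choose one of the above
$\Delta$ within a factor 2 of $\Lambda^{-C_1}/\rho$. Since
$m(L)\lesssim\rho^2$, Gronwall's inequality gives $m(z)\lesssim\rho^2$ on
$[L-\Delta,L]$. On that range, $\sup_J|p_z|\lesssim\rho$,
$\sup_J|A-p_z|\lesssim e$, and $\int\omega|A-p_z|^2\le m$. Hence
\begin{align}
 \textstyle\int_J\omega\,\big|u-|p_z|^2\big|&\lesssim\rho e,\label{eq:u1}\\
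 \textstyle\int_J\omega\,\big|u^2-|p_z|^4\big|&\lesssim\rho^3e+\rho^2e^2.
 \label{eq:u2}
\end{align}

We use test functions $\psi=\omega^3\theta$, extended by zero outside $J$.
Here $\theta$ is any real polynomial of degree at most $20\tau$ with
$\sup_J|\theta|\le1$. Then $|\psi|,|\psi'|\lesssim\omega$ and
$|\psi'''|\lesssim1$. Equation \eqref{eq:mass} gives
\[
 \Big|\int\psi\,\big(u(z,\cdot)-u(L,\cdot)\big)\Big|
 \lesssim\rho^2\Delta\lesssim\rho.
\]
Use \eqref{eq:u1} and take $\theta$ proportional to $|p_z|^2-|p_L|^2$. This
yields
\begin{equation}
 \sup_J\big||p_z|^2-|p_L|^2\big|\lesssim\rho\,e(z).\label{eq:slow}
\end{equation}

Next, integrate \eqref{eq:mom} against $\psi$ and over $[L-\Delta,L]$. All
terms other than the one containing $u^2$ are $\lesssim\rho^2$. Since
$\gamma\ne0$,
\[
 \Big|\frac1\Delta\int_{L-\Delta}^L\int\psi'u^2\,dt\,dz\Big|\lesssim\rho^3.
\]
By \eqref{eq:dyadic}, \eqref{eq:u2} and \eqref{eq:slow}, we may replace
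$u^2$ by $|p_L|^4$. Integrate by parts and take $\theta$ proportional to
$\partial_t|p_L|^4$. We find $\sup_J|\partial_t|p_L|^4|\lesssim\rho^3$.

With $a=\sup_J|p_L|$, it follows that $a^2(a^2-|p_L|^2)\lesssim\rho^3$ on
$J$. Also $\sup_J|y-p_L|\lesssim1$. If $a\ge\rho/2$, then
\eqref{eq:focused} holds with $q=a^2$. Otherwise $\rho\lesssim1$, and it
holds with $q=0$.
\end{IEEEproof}

\section{Outer Bound}\label{sec:outer}
For any discrete function $\hat y$ of $A(L,\cdot)$, the infinite-bandwidth
Gaussian bound gives
\begin{equation}
 I(A(L,\cdot);r)\le H(\hat y)
 +\frac1N\E\int_0^T|A(L,t)-\hat y(t)|^2dt.\label{eq:fano}
\end{equation}
If $\hat y$ approximates $y$ to accuracy $O(1)$, the last term is $O(T)$. We
bound $H(\hat y)$ by describing $y$ window by window.

Consider a subinterval of $J$ with half-length $\tau'\ge\Lambda^4$. By
\eqref{eq:cheb}, rounding the Chebyshev coefficients describes $y$ there to
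accuracy $O(1)$ with
\begin{equation}
 O\big((\tau'+\log B_L)(\Lambda+\log B_L)\big)\label{eq:crude}
\end{equation}
nats, including a description of $\lceil\log B_L\rceil$. By \eqref{eq:B},
this length has root mean square $O(\tau\Lambda)$. By
Lemmas~\ref{lem:gvm} and~\ref{lem:gvd} and the Cauchy--Schwarz inequality,
unfocused windows add only $o(\tau\Lambda)$ to the average length.

For a focused window, accuracy $\lesssim1$ is enough. Indeed, $y$ is then
within 1 of a polynomial of degree $5\tau'$, so refining the accuracy to
$O(1)$ costs $O(\tau'\log\Lambda)$ nats. We show below that a focused window
can be described with
\begin{equation}
 (c_M+o(1))\,2\tau\Lambda\quad\text{nats}.\label{eq:goal}
\end{equation}
Fano's inequality and \eqref{eq:fano} then complete the proofs of
Theorems~\ref{thm:wdm} and~\ref{thm:nls}.

\subsection{Two or More Modes}
Counting equations suggests that fixing the intensity removes one mode. This
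count is false for $M=1$, where it would give pre-log 0. The next lemma
shows that it is correct for $M\ge2$.

\begin{lemma}\label{lem:two}
Let $n\ge1$, $0<\sigma\le1/2$, and let $I$ be any function on the unit
circle. Consider the pairs of polynomials $f_1,f_2$ with coefficient vectors
in the unit ball of $\mathbb{C}^{n+1}$ and with
$\big||f_1|^2+|f_2|^2-I\big|\le\sigma$ on the circle. Their volume is at
most $\sigma^{2n}(Cn^2\log(1/\sigma))^n$.
\end{lemma}
\begin{IEEEproof}
Almost every $f$ in the ball equals $\sqrt a\,e^{i\vartheta}\prod_jl_j$,
where $l_j$ is either $w-\zeta_j$ or $1-\bar\zeta_jw$, with $|\zeta_j|<1$.
Jensen's formula gives $a\le1$. Let $l_j^*$ be the other of the two forms,
so that $w^n|f|^2=a\prod_jl_jl_j^*$ on the circle. We regard $|f|^2$ as a
point of $\mathbb{R}^{2n+1}$ through its Fourier coefficients. Put
\[
 U=\prod_{i<j}|[l_i,l_j]|^2,\qquad V=\prod_{i,j}|[l_i,l_j^*]|.
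\]
By \eqref{eq:jac}, the volume element of $f$, integrated over $\vartheta$,
is $\pi a^nU\,da\,d\zeta$. Applying \eqref{eq:jac} with $\zeta$ and
$\bar\zeta$ as independent variables shows that the volume element of
$|f|^2$ is $a^{2n}UV\,da\,d\zeta$.

Remove from the ball those $f$ for which some $|[l_i,l_j^*]|<\kappa$. Their
volume is at most $C^{n^2}\kappa$. Choose $\kappa=C^{-n^2}\sigma^{2n}$, so
that the affected pairs have volume $O(\sigma^{2n})$.

Let $\mu$ be the density of the image of the remaining volume under
$f\mapsto|f|^2$. It is a sum over at most $2^n$ choices of the forms $l_j$,
and each term equals $\pi/(a^nV)$. By the Cauchy--Schwarz inequality and
Cauchy's determinant formula,
\[
 \int\mu^2\le\frac{2^n\pi^2}{n!}\int\frac UV
 =\frac{2^n\pi^2}{n!}\int\Big|\det\Big(\frac1{[l_i,l_j^*]}\Big)\Big|.
\]
Here each $l_j$ ranges over two copies of the disk, subject to the cutoff.

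The quantity $|[l_i,l_j^*]|$ is $|1-\zeta_i\bar\zeta_j|$ or
$|\zeta_i-\zeta_j|$. It is therefore at least $|\zeta_i-\zeta_j|$, and it
equals $1-|\zeta_i|^2$ for $i=j$. Hence the cut-off kernel $1/|[l,l'^*]|$
has diagonal integral and squared Hilbert--Schmidt norm at most
$C\log(1/\kappa)$.

Expand the determinant into $n!$ permutations, and each permutation into
cycles. A cycle of length $\nu\ge2$ contributes at most the $\nu$th power of
the Hilbert--Schmidt norm. Thus $\int\mu^2\le(C\log(1/\kappa))^n$.

Finally, the density of $|f_1|^2+|f_2|^2$ is $\mu*\mu\le\int\mu^2$. The
points of $\mathbb{R}^{2n+1}$ within $\sigma$ of $I$ in sup norm have volume
at most $(C\sigma)^{2n+1}$.
\end{IEEEproof}

To apply the lemma, shift time so that $t_0=0$. Let $\chi$ be the indicator
of $[-\tau+\Lambda^4,\tau-\Lambda^4]$, convolved with a Gaussian density of
variance $\Lambda^4$. Then
$|\chi(t+is)|\le e^{s^2/(2\Lambda^4)}\chi(t)$. Moving the Fourier integral to
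$|\im t|=\Lambda^3$ gives
\[
 |\widehat{\chi y}(\nu)|\lesssim
 \sqrt P\,e^{\Lambda^2/2-2\pi(|\nu|-1/2)\Lambda^3}.
\]
By Poisson summation, $\chi y$ is within 1 on $J$ of a $2\tau$-periodic
trigonometric polynomial $\sqrt Pf$ with frequencies
$|\nu|\le1/2+1/\Lambda$. It has $n+1=2\tau(1+o(1))$ coefficients per mode.

Describe $q$ to accuracy 1 on $J$, using $O(\Lambda)$ nats. Let $I$ be the
resulting approximation of $\chi^2q/P$, and let $\sigma=P^{-1/2}$. Then
\begin{equation}
 \sup|f|\lesssim1,\qquad\sup\big||f|^2-I\big|\lesssim\sigma.\label{eq:set}
\end{equation}
Take a maximal family of such $f$ whose coefficient vectors are more than
$2\sigma$ apart. The balls of radius $\sigma$ about them are disjoint, and
their points satisfy \eqref{eq:set} with larger implied exponents.

Fix $M-2$ components, rescale by a power of $\Lambda$, and apply
Lemma~\ref{lem:two}. The union of the balls has volume at most
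$\Lambda^{Cn}\sigma^{2n}$. Each ball has volume at least
$\Lambda^{-Cn}\sigma^{2M(n+1)}$. The family therefore has at most
$\Lambda^{Cn}P^{(M-1)n+M}$ members.

The nearest member describes $y$ to accuracy $\lesssim1$, except within
$2\Lambda^4$ of the ends of $J$. The two ends cost $O(\Lambda^5)$ nats by
\eqref{eq:crude}. This proves \eqref{eq:goal} for $M\ge2$.

\subsection{One Mode}
We describe $y$ by its zeros. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:one}
Let $\Lambda^5\le n\lesssim1$, $1<1/\kappa\lesssim1$, $d=\Lambda^4$, and
$1/P\le\sigma\le1/4$. Consider all $s(w)=\prod_{j=1}^n(1-\zeta_jw)$ with
$|\zeta_j|\le1-\kappa$ whose power sums $S_\nu=\sum_j\zeta_j^\nu$ satisfy
\[
 |\re S_\nu|\le\nu\sigma\quad\text{for all }\nu\ge d.
\]
The functions $\log s$, with $\log s(0)=0$, can be covered by
$\sigma^{-(2-\sqrt2)n}e^{o(n\Lambda)}$ balls of radius $4\sigma$ in the sup
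norm on the unit circle.
\end{lemma}

We may assume that $\rho$ exceeds a large fixed power of $\Lambda$, since
otherwise $0$ describes $y$ to accuracy $\lesssim1$. Then
$\sup_J|q|\ge\rho^2/2$. Split $J$ into $\Lambda$ intervals of half-length
$\tau_0=\Lambda^5$. Only $O(1)$ of them have their center within $3\tau_0$
of a complex zero of $q$. These cost $O(\tau_0\Lambda)$ nats by
\eqref{eq:crude}.

Consider any other interval, with center $t_1$. Factoring $q$ shows that
$|q|\gtrsim\rho^2$ on it. By \eqref{eq:focused}, $q$ is positive there and
\begin{equation}
 \big|\log|y|-\tfrac12\log q\big|\lesssim1/\rho.\label{eq:logflat}
\end{equation}
Put $X(w)=y(t_1+\tau_0(w+1/w)/2)$. For $|b|\le1$,
\[
 \log|X(e^{b+i\vartheta})|\le C\Lambda+\pi\tau_0|\sinh b\,\sin\vartheta|.
\]
The three-circles theorem gives $|X|\le C\rho$ for $|b|\le1/\tau_0$. Since
$|X|\gtrsim\rho$ on the unit circle, Cauchy's estimate shows that $X$ has no
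zero within some distance $\kappa\gtrsim1$ of that circle.

Because $X(w)=X(1/w)$, the winding number of $X$ on the unit circle is 0. By
Jensen's formula, the mean of $\log|X|$ on $|w|=e^b$ has slope in $b$ equal
to the number of zeros in $1<|w|<e^b$. This mean is non-negative at $b=0$,
and it is at most $C\Lambda+2\tau_0\sinh b$. Put $a=\Lambda^{-2}$ and take
$b=1/\Lambda$. The number of zeros in $1<|w|<e^a$ is then at most
\[
 n=\Big\lceil\frac{C\Lambda+2\tau_0\sinh b}{b-a}\Big\rceil=2\tau_0(1+o(1)).
\]
Call these zeros $1/\zeta_j$, and add values $\zeta_j=0$ until there are
$n$. On the annulus $e^{-a}<|w|<e^a$,
\begin{equation}
 X(w)=s(w)s(1/w)e^{H(w)},\label{eq:factor}
\end{equation}
where $H(w)=\sum_\nu H_\nu w^\nu$ and $H_{-\nu}=H_\nu$.

On $|w|=e^{a/2}$, the function $\log|X|$ has non-negative mean and an upper
bound $\lesssim1$. The log-modulus of each linear factor in
\eqref{eq:factor} has $L^1$ norm $O(1)$ there. So $\re H$ has $L^1$ norm
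$\lesssim1$ on that circle, and $|H_\nu|\lesssim e^{-a\nu/2}$ for
$\nu\ge0$, once $\im H_0$ is reduced modulo $2\pi$. In particular,
$\sum_{\nu\ge d}|H_\nu|\le1/P$.

On the unit circle, the $\nu$th Fourier coefficient of $\log|X|$ is
$\re H_\nu-\re S_\nu/\nu$ for $\nu\ge1$. That of
$\log q(t_1+\tau_0\cos\vartheta)$ is $O(e^{-\nu})$, since $q$ has no zero
within $3\tau_0$ of $t_1$. By \eqref{eq:logflat}, Lemma~\ref{lem:one}
applies with $\sigma=\Lambda^C/\rho$.

Describe $\log s$ by the lemma. Describe $H_0,\ldots,H_d$ to accuracy
$\sigma/d$, using $O(d\Lambda)$ nats. By \eqref{eq:factor}, this gives $y$
to accuracy $O(\rho\sigma)\lesssim1$. Since $\rho\lesssim\sqrt P$, the cost
is at most $(1-1/\sqrt2+o(1))2\tau_0\Lambda$ nats. Summing over the
intervals proves \eqref{eq:goal} for $M=1$.

\section{Conclusion}
We studied WDM with SPM, XPM, GVM and receiver noise when the out-of-band
power is bounded along the fiber. Focusing the total intensity gives every
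user the pre-log $M-1$ per unit bandwidth if $M\ge2$, and $1-1/\sqrt2$ if
$M=1$. No scheme does better. The spectral efficiency of this model is thus
unbounded, and its pre-log does not depend on the number of interferers.
Under a frequency-weighted constraint, the same upper bounds hold with
second-order dispersion. We did not determine the exact pre-log in that
case, and we did not treat distributed noise.

\appendix[Proof of Lemma~\ref{lem:one}]
Let $\lambda=\log(1/\sigma)$. With $\En$ as in \eqref{eq:green}, Cauchy's
determinant formula gives
\begin{equation}
 G(\zeta):=\det\Big(\frac1{1-\zeta_i\bar\zeta_j}\Big)
 =\frac{e^{-\En(\zeta)}}{\prod_j(1-|\zeta_j|^2)}.\label{eq:G}
\end{equation}

\textit{Step 1: Packing.}
Take a maximal family of admissible $s_0$ whose logarithms are more than
$4\sigma$ apart, and let $\mathcal N$ be its size. For each $s_0$, consider
the functions $\delta/s_0$, where $\delta$ is a polynomial with
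$\deg\delta\le n$ and $\delta(0)=0$. In $L^2$ of the circle, this space has
the orthonormal Takenaka--Malmquist basis
\[
 \frac{w\sqrt{1-|\zeta_j|^2}}{1-\zeta_jw}
 \prod_{i<j}\frac{w-\bar\zeta_i}{1-\zeta_iw}.
\]
On $|w|\le1+\kappa/(4n)$, each factor of the product has modulus at most
$1+3/n$, so the basis functions are $O(1/\kappa)$. Hence there is
$r\gtrsim\sigma$ such that $\|\delta/s_0\|_2\le r$ implies
$|\delta/s_0|\le\sigma$ on that disk.

The corresponding polynomials $s=s_0+\delta$ satisfy
$|\log s-\log s_0|\le2\sigma$, so they form disjoint sets for different
$s_0$. Since $\log s=-\sum_\nu S_\nu w^\nu/\nu$, their parameters lie in
\[
 \mathcal Z=\{\zeta:|\zeta_j|\le1-\kappa',\
 |\re S_\nu|\le3\nu\sigma\text{ for }\nu\ge d\},
\]
where $\kappa'=\kappa/(8n)$. Give a tangent vector $\delta$ at $s$ the norm
$\|\delta/s\|_2$. Each set then has volume at least $\pi^n(r/2)^{2n}/n!$. In
the coordinates $\zeta$, the volume element is $G(\zeta)d\zeta$. Therefore
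\begin{equation}
 \mathcal N\le\Lambda^{Cn}\sigma^{-2n}\int_{\mathcal Z}G(\zeta)\,d\zeta.
 \label{eq:pack}
\end{equation}

\textit{Step 2: Degree counting.}
Choose $D>d$ with $D\lesssim1$ and
$2n\sum_{\nu\ge D}(1-\kappa'/2)^{2\nu}\le\sigma^2$. Let
$\mathbf w=(\zeta,\bar\zeta)$, a list of $2n$ points, and define
\begin{align*}
 v(w)&=(w^\nu)_{d\le\nu<D},\\
 Z(\mathbf w)&=\det\Big(I+\sigma^{-2}\sum_jv(w_j)v(w_j)^\dagger\Big).
\end{align*}
The real polynomial map
$\zeta\mapsto\big(\zeta,(\re S_\nu/(\nu\sigma))_{d<\nu\le D}\big)$ sends
$\mathcal Z$ into a cube of side 6. Writing its differential in terms of
$d\zeta$ and $d\bar\zeta$ shows that its $2n$-dimensional Jacobian is at
least $2^{-n}Z(\mathbf w)^{1/2}$.

We bound the integral of this Jacobian by the usual degree argument of real
algebraic geometry (cf.\ \cite{YC}). The Jacobian is at most the sum of the
moduli of at most $\Lambda^{Cn}$ maximal minors. By B\'ezout's theorem and
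the area formula, each modulus has integral at most $(6D)^{2n}$ over
$\mathcal Z$. Hence $\int_{\mathcal Z}Z^{1/2}d\zeta\le\Lambda^{Cn}$.

By \eqref{eq:G} and \eqref{eq:pack}, it now suffices to prove, uniformly on
$\mathcal Z$, that
\begin{equation}
 \log Z(\mathbf w)\ge2\sqrt2\,n\lambda-2\En(\zeta)-o(n\Lambda).
 \label{eq:key}
\end{equation}
Since $Z\ge1$, we may assume $\En(\zeta)\le2n\lambda$. Put
$\eta=e^{-\sqrt\Lambda}$. Then some $|\zeta_j|>2\eta$, because otherwise
$\En(\zeta)\ge n(n-1)>2n\lambda$.

\textit{Step 3: Separating the points.}
Define $R(\xi)=\sum_j(w_j/\xi)^d/(\xi-w_j)$. For $\nu\ge d$, the geometric
sum formula gives
\begin{equation}
 \xi^\nu R(\xi)=\sum_j\frac{w_j^\nu}{\xi-w_j}
 +2\sum_{\mu=d}^{\nu-1}\xi^{\nu-1-\mu}\re S_\mu.\label{eq:bary}
\end{equation}
We choose points $w_1',\ldots,w_{2n}'$ in turn. Take a circle about $w_j$,
of radius in $[\eta/2,\eta]$, that stays at distance at least $\eta/(20n)$
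from 0, from all $w_i$, and from the points already chosen. This is possible
because at most $4n$ points must be avoided.

The residues of $R$ inside the circle sum to the number of enclosed $w_i$,
minus $2n$ if 0 is enclosed. This integer is non-zero, since $w_j$ is
enclosed and some $|w_i|>2\eta$. So the circle has a point $w_j'$ with
$|R(w_j')|\ge1$.

By \eqref{eq:bary}, $v(w_j')$ is a combination of the $v(w_i)$ with
coefficients of modulus at most $20n/\eta$, plus an error of norm
$\lesssim\sigma$. All these vectors lie in a space of dimension at most
$4n$. On that space, the matrix defining $Z(\mathbf w')$ is at most
$\Lambda^C\eta^{-2}$ times the matrix defining $Z(\mathbf w)$. Hence
\begin{equation}
 \log Z(\mathbf w)\ge\log Z(\mathbf w')-O(n\sqrt\Lambda).\label{eq:ZZ}
\end{equation}

\textit{Step 4: A random minor.}
The matrix $\Gamma=(1/(1-w_i'\bar w_j'))$ is the sum of three positive
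semidefinite matrices. They are the Gram matrix of the $v(w_j')$, a matrix
of rank at most $d$ and norm $\lesssim1$, and a matrix of norm at most
$\sigma^2$. Thus
\[
 \log Z(\mathbf w')\ge\log\det(I+\sigma^{-2}\Gamma)-O(n+d\Lambda).
\]
The last determinant is the sum of the principal minors of
$\sigma^{-2}\Gamma$. By \eqref{eq:G}, the logarithm of the minor with index
set $\mathcal I$ is at least
$2\lambda|\mathcal I|-\En(\mathbf w'_{\mathcal I})$. Include each index
independently with probability $1/\sqrt2$ and take the mean. This gives
\begin{equation}
 \log Z(\mathbf w')\ge2\sqrt2\,n\lambda-\tfrac12\En(\mathbf w')-o(n\Lambda).
 \label{eq:minor}
\end{equation}

\textit{Step 5: Comparing energies.}
Let $g_\eta(\xi,w)\ge0$ be the mean of $g$ over the circles of radius $\eta$
about $\xi$ and $w$. Since $g$ is the Green function of the disk, it is
positive semidefinite and superharmonic in each variable \cite{ST}. So
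$g_\eta$ is positive semidefinite and $g_\eta\le g$. Also
$g_\eta(w,w)\le\log(1/\eta)$, and $g_\eta$ is invariant under conjugation.
Therefore
\begin{align*}
 \sum_{i,j}g_\eta(w_i,w_j)&\le4\sum_{i,j}g_\eta(\zeta_i,\zeta_j)\\
 &\le4\En(\zeta)+4n\sqrt\Lambda.
\end{align*}
Moreover, the mean value property gives
\[
 g_\eta(\xi,w)\ge\log\frac{|1-\xi\bar w|}{|\xi-w|+2\eta}.
\]
Let $i\ne j$. If $|w_i-w_j|\ge\sqrt\eta$, then
$g(w_i',w_j')\le g_\eta(w_i,w_j)+O(\sqrt\eta)$. Otherwise
$g_\eta(w_i,w_j)\ge\sqrt\Lambda/3$, while Step 3 ensures
\[
 |w_i'-w_j'|\ge\frac{|w_i-w_j|+2\eta}{100n}.
\]
In that case $g(w_i',w_j')$ exceeds $g_\eta(w_i,w_j)$ by at most
$O(\log\Lambda)$, which is a relative error of $o(1)$. Summing over all
pairs and using $\En(\zeta)\le2n\Lambda$, we get
\[
 \En(\mathbf w')\le4\En(\zeta)+o(n\Lambda).
\]
With \eqref{eq:ZZ} and \eqref{eq:minor}, this proves \eqref{eq:key} and the
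lemma.

\end{document}
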